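\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\GOE}{\operatorname{GOE}}
\newcommand{\simplex}{\Delta_{n^2}}
\newcommand{\greedy}{\texttt{GMWM}}
\newcommand{\Xgrampa}{\hat X_{\operatorname{grampa}}}

\begin{document}

\title{Uniqueness for Graph Matching on the simplex\\ via absolute values of eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the convex relaxation of the Graph Matching problem to the unit simplex, introduced by Araya and Tyagi. Their main theorem states that, in the noiseless correlated Gaussian Wigner model on $n$ vertices, the scaled ground truth is the only solution with probability at least $1-n/2^{n-1}$.

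We give a two-paragraph proof of this theorem. It rests on one inequality, which compares the quadratic form of a solution at its top eigenvector and at the entrywise absolute value of that eigenvector. The Perron--Frobenius theorem, the case analysis of block structures and the Wishart matrices of the original proof are no longer needed. We also find that the probability of uniqueness is exactly $1-n/2^{n-1}$ for every $n\geq 2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Graph Matching (GM) problem, one observes two weighted graphs on $n$ vertices and seeks the relabeling that brings the second closest to the first. If $A,B\in\R^{n\times n}$ are their symmetric adjacency matrices, this means minimizing $\|AX-XB\|_F^2$ over all permutation matrices $X$. The problem is NP-hard in general, so the permutations are often replaced by a convex set.

\paragraph{Graph matching on the simplex.}
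Araya and Tyagi \cite{AT} proposed to keep only the nonnegativity of $X$ and a normalization of its total mass. This gives
\begin{equation}\label{eq:simplex}
 \min_{X\in\simplex}\|AX-XB\|_F^2,\qquad
 \simplex:=\{X\in\R^{n\times n}:\ X\geq 0,\ \ones^TX\ones=1\}.
\end{equation}
For isomorphic inputs, the true permutation divided by $n$ is a solution, and the question is whether there are others. By \cite[Theorem 1]{AT}, for Gaussian weights there are none with probability at least $1-n/2^{n-1}$.

\paragraph{Contributions.} Our aim is to simplify the proof of that theorem.
\begin{itemize}
\item We give a deterministic condition on the eigenvectors of $A$ that forces uniqueness (Lemma \ref{lem:suff}). It follows from one inequality, which applies to every solution whatever its pattern of zeros.
\item For Gaussian weights, we observe that the condition holds almost surely unless some eigenvector has constant sign. This proves \cite[Theorem 1]{AT}, and a short converse shows that the bound is attained (Theorem \ref{thm:main}).
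\end{itemize}
For completeness, we also give short proofs of uniqueness in the presence of noise and of the two rounding guarantees in \cite[Section 3]{AT}. They play no role in the proof of Theorem \ref{thm:main}.

\subsection{Related work}\label{sec:related}

\paragraph{Convex relaxations.}
The closest work is \cite{AT}, whose proof is the only earlier one we know of. We take from it the expansion of a solution in the eigenbasis of $A$ and the bound on the probability of an eigenvector of constant sign (see Remark \ref{rem:comparison}). For the tighter relaxation to doubly stochastic matrices, Aflalo, Bronstein and Kimmel \cite{ABK} proved uniqueness when $A$ has simple spectrum and no eigenvector orthogonal to $\ones$; extensions appear in \cite{FS,Dym}. Their argument uses the constraint $X\ones=\ones$, which is absent from \eqref{eq:simplex}. Our condition is an analogue of theirs, with the absolute value of an eigenvector in the role of $\ones$.

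\paragraph{Guarantees under noise.}
The regularized relaxation GRAMPA was analyzed in \cite{Grampa}, and the doubly stochastic relaxation in \cite{VWM,MVVW}. For sufficiently small noise, \cite{MVVW} also shows that with high probability a solution of \eqref{eq:simplex} puts mass $1-o(1)$ on the true matching. That asymptotic statement does not give uniqueness in the noiseless case.

\paragraph{Nonnegative matrices.}
Passing from a top eigenvector to its absolute value is a classical idea. It is the first step in the variational proof of the Perron--Frobenius theorem for symmetric matrices (see, e.g., \cite{Ninio}). Nonnegative matrices with a prescribed eigenbasis were studied by Johnson and Paparella \cite{JP}. For an orthonormal basis, \cite[Corollary 3.17]{JP} asserts that a nonscalar such matrix exists if and only if some basis vector has constant sign. Our converse uses the same rank-one matrix as their ``if'' direction. The ``only if'' direction would imply \cite[Theorem 1]{AT}, but it does not hold for every basis; see Remark \ref{rem:signs}, and \cite{DPPT} for an earlier counterexample to that corollary.

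\subsection{Notation}
Throughout, $n\geq 2$ (for $n=1$ the simplex is a single point) and $[n]=\{1,\ldots,n\}$. We write $\ones$ for the all-ones vector, $J=\ones\ones^T$, $\id$ for the identity matrix and $e_1,\ldots,e_n$ for the canonical basis. The inequality $X\geq0$ is meant entrywise. For $v\in\R^n$, the \emph{vector} $|v|$ is obtained by taking the absolute value of each coordinate. We say that $v$ has \emph{constant sign} if $|v|=v$ or $|v|=-v$.

\section{Generative model}\label{sec:model}

A symmetric matrix has the $\GOE(n)$ law if its entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ above it. In the correlated Gaussian Wigner model, $B={X^*}^TAX^*+\sigma Z$, where $A,Z$ are independent $\GOE(n)$ matrices, $\sigma\geq0$ and $X^*$ is the ground truth permutation matrix. The substitution $X\mapsto X{X^*}^T$ preserves $\simplex$ and replaces $B$ by $A+\sigma X^*Z{X^*}^T$. Since $X^*Z{X^*}^T$ has the same law as $Z$, we take $X^*=\id$ from now on.

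\paragraph{Eigenvectors of the GOE.}
We use one standard fact \cite[Theorem 2.5.2 and Corollary 2.5.4]{AGZ}. A $\GOE(n)$ matrix has simple spectrum almost surely, and its unit eigenvectors $v_1,\ldots,v_n$, ordered by eigenvalue and given independent uniform signs, are the columns of a Haar distributed orthogonal matrix. In particular,
\begin{itemize}
\item[(a)] each $v_i$ is uniform on the unit sphere of $\R^n$;
\item[(b)] for $j\neq i$, conditionally on $v_i$, the vector $v_j$ is uniform on the unit sphere of $v_i^\perp$.
\end{itemize}

\section{Theoretical results}\label{sec:theory}
Section \ref{sec:uniqueness} contains the uniqueness theorem and its proof. Section \ref{sec:rounding}, which is independent of it, treats the two rounding guarantees.

\subsection{Uniqueness of the solution}\label{sec:uniqueness}
The noisy case is settled by the following lemma \cite[Lemma 4]{AT}, which we prove in Appendix \ref{app:noisy}.
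\begin{lemma}\label{lem:noisy}
If $\sigma>0$, then almost surely the objective of \eqref{eq:simplex} is strongly convex and the solution is unique.
\end{lemma}
We turn to the main case $\sigma=0$, in which the problem reads
\begin{equation}\label{eq:noiseless}
 \min_{X\in\simplex}\|AX-XA\|_F^2.
\end{equation}
The objective vanishes at $\frac1n\id$, so the solutions are the matrices in $\simplex$ that commute with $A$.

\begin{theorem}\label{thm:main}
For $A\sim\GOE(n)$, the probability that $\frac1n\id$ is the only solution of \eqref{eq:noiseless} equals $1-\frac{n}{2^{n-1}}$.
\end{theorem}

The proof relies on the following deterministic lemma.

\begin{lemma}[Sufficient condition for uniqueness]\label{lem:suff}
Let $A$ be a real symmetric matrix with simple spectrum and orthonormal eigenvectors $v_1,\ldots,v_n$. If
\begin{equation}\label{eq:cond}
 \langle |v_i|,v_j\rangle\neq0\quad\text{for all } i\neq j,
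\end{equation}
then $\frac1n\id$ is the only solution of \eqref{eq:noiseless}.
\end{lemma}
\begin{proof}
A solution $X$ commutes with $A$, so it preserves each eigenspace $\R v_j$. Thus $X=\sum_j\mu_jv_jv_j^T$ for some reals $\mu_j$. Choose $i$ with $\mu_i$ maximal. Since $X\geq0$,
\begin{equation}\label{eq:key}
 \mu_i=v_i^TXv_i\ \leq\ |v_i|^TX|v_i|=\sum_{j=1}^n\mu_j\langle |v_i|,v_j\rangle^2.
\end{equation}
As $|v_i|$ is a unit vector, the right-hand side is a weighted average of the $\mu_j$. By \eqref{eq:cond}, every $j\neq i$ has positive weight, so this average can reach the maximum $\mu_i$ only if $\mu_j=\mu_i$ for all $j$. Hence $X=\mu_i\id$, and $\ones^TX\ones=1$ gives $\mu_i=\frac1n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\calE_i$ be the event that $v_i$ has constant sign, and let $\calE=\bigcup_i\calE_i$. By (a), the $2^n$ orthants are equally likely to contain $v_i$, so $\prob(\calE_i)=2/2^n$.

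\smallskip\noindent\textbf{Uniqueness outside $\calE$.}
Fix $i\neq j$ and condition on $v_i$. If $\calE_i$ fails, then $|v_i|$ is not parallel to $v_i$, so $u\mapsto\langle|v_i|,u\rangle$ is a nonzero linear form on $v_i^\perp$. By (b), it is almost surely nonzero at $v_j$. Thus \eqref{eq:cond} holds almost surely outside $\calE$, and Lemma \ref{lem:suff} gives uniqueness with probability at least $1-\prob(\calE)\geq1-n/2^{n-1}$. This is the bound of \cite[Theorem 1]{AT}.

\smallskip\noindent\textbf{The bound is attained.}
On $\calE_i$, the rank-one matrix $v_iv_i^T/(\ones^Tv_i)^2$ lies in $\simplex$ and commutes with $A$, so it is a second solution. Almost surely no eigenvector has a zero coordinate, and two such vectors of constant sign cannot be orthogonal. The events $\calE_i$ are therefore disjoint up to null sets, and $\prob(\calE)=n/2^{n-1}$.
\end{proof}

\begin{remark}[Comparison with Theorem 1 in \cite{AT}]\label{rem:comparison}
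The original proof puts a solution in Frobenius normal form and distinguishes three cases. Irreducible solutions are handled by the Perron--Frobenius theorem and the bound on $\prob(\calE)$. Solutions with a block of size one are handled by solving a linear system. In the remaining case, a block of the solution is shown to commute with both a GOE block and an independent Wishart matrix, whose eigenvectors are then compared, with a union bound over permutations. Inequality \eqref{eq:key} replaces all three cases. Theorem \ref{thm:main} also shows that ``larger than'' in the original statement must be read as ``at least'', which is what the original proof gives.
\end{remark}

\begin{remark}[Mixed signs alone do not suffice]\label{rem:signs}
In Lemma \ref{lem:suff}, condition \eqref{eq:cond} cannot be replaced by the absence of an eigenvector of constant sign. The $3\times3$ matrix $Q=\id-\frac23J$ is orthogonal, and each of its columns takes both signs. Put $V=\operatorname{blockdiag}(Q,Q)$ and $A=V\operatorname{diag}(1,\ldots,6)V^T$. Then $A$ has simple spectrum and no eigenvector of constant sign, yet it commutes with $\frac13\operatorname{diag}(1,1,1,0,0,0)$.
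\end{remark}

\subsection{Noiseless mirror descent and GRAMPA}\label{sec:rounding}
The greedy rounding $\greedy(C)$ builds a permutation matrix by repeatedly selecting a largest remaining entry of $C$ and deleting its row and column. In \cite{AT} it is applied to two matrices formed from $A=\sum_i\lambda_iv_iv_i^T$. One is the first iterate of entropic mirror descent started at $J/n^2$, with entries
\[
 X^{(1)}_{kl}=c\exp(\gamma_0G_{kl}/n^2),\qquad G:=2AJA-A^2J-JA^2,
\]
where $\gamma_0>0$ is the step size and $c>0$ is a normalizing factor. The other is the GRAMPA matrix \cite{Grampa}, defined for $\eta\neq0$ by
\[
 \Xgrampa=\sum_{i,j=1}^n\frac{v_iv_i^TJv_jv_j^T}{\eta^2+(\lambda_i-\lambda_j)^2}.
\]
The next statement combines \cite[Theorems 2 and 3]{AT}. The rounding criterion and the computation for $G$ below come from that paper; only the treatment of $\Xgrampa$ is different.

\begin{proposition}\label{prop:rounding}
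For $A\sim\GOE(n)$, almost surely $\greedy(X^{(1)})=\greedy(\Xgrampa)=\id$ for all $\gamma_0>0$ and $\eta\neq0$.
\end{proposition}
\begin{proof}
Let $w$ range over the vectors $e_k-e_l$ with $k\neq l$. If $C$ is symmetric and $w^TCw>0$ for all such $w$, then $C_{kl}<\max(C_{kk},C_{ll})$ for $k\neq l$. Every principal submatrix then has its largest entries only on the diagonal, so $\greedy(C)=\id$.

We have $w^T\ones=0$. Almost surely $w^TA\ones\neq0$ for all $w$, since each of these is a Gaussian of positive variance. Hence $w^TGw=2(w^TA\ones)^2>0$. The entries of $X^{(1)}$ are ordered like those of $G$, which proves the first claim. For the second, the Fourier identity $(\eta^2+s^2)^{-1}=\frac1{2|\eta|}\int_\R e^{-|\eta t|}e^{\mathrm{i}st}\,dt$ gives
\[
 w^T\Xgrampa w=\frac1{2|\eta|}\int_\R e^{-|\eta t|}\,\big|w^Te^{\mathrm{i}tA}\ones\big|^2\,dt.
\]
This is positive because the smooth function $t\mapsto w^Te^{\mathrm{i}tA}\ones$ has derivative $\mathrm{i}\,w^TA\ones\neq0$ at $t=0$.
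\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Up to a null event, the noiseless simplex relaxation with Gaussian weights has a second solution exactly when $A$ has an eigenvector of constant sign. The proof needs only inequality \eqref{eq:key}, the simplicity of the spectrum and the joint law of two eigenvectors. It suggests two questions.
\begin{itemize}
\item Does a quantitative form of \eqref{eq:cond} give useful exact recovery guarantees for $\sigma>0$? One would need a version of \eqref{eq:key} for matrices that only approximately commute with $A$.
\item Does \eqref{eq:cond} hold with high probability for centered Erd\H{o}s--R\'enyi adjacency matrices? Some centering is necessary, since a nonscalar $A\geq0$ is itself a second solution after rescaling.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:noisy}}\label{app:noisy}
As in \cite{AT}, we use that the zero set of a nonzero real polynomial has Lebesgue measure zero. The determinant of the linear map $L(X)=AX-X(A+\sigma Z)$ on $\R^{n\times n}$ is a polynomial in the upper triangular entries of $A$ and $Z$. At $A=0$, $Z=\id$ it equals $(-\sigma)^{n^2}\neq0$. These entries have a joint density, so $L$ is almost surely invertible. In that case $\|L(X)\|_F^2$ is strongly convex, and it has exactly one minimizer on the compact convex set $\simplex$. \qed

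\end{document}
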